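\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathrm{E}}

\begin{document}

\title{\bf Posterior Contraction Using the Residuals of a Posterior Draw: A Short Proof for the R2-D2 Shrinkage Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Contraction rates for continuous shrinkage priors in regression with unknown variance are usually obtained by constructing tests. We give a short, self-contained proof without tests of the near-minimax contraction theorem of Zhang, Naughton, Bondell and Reich for the R2-D2 prior. A pointwise bound on the marginal likelihood shows that a posterior draw is nearly sparse and has residuals that look like Gaussian noise. One projection then gives the $L_2$, $L_1$ and prediction rates together, with exponential probability bounds. The original statement misprints an exponent and omits a lower bound on a hyperparameter. We show that it is false without either correction, and we prove a version that also covers smaller values of that hyperparameter.
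\end{abstract}

\section{Introduction}

Let a response $Y\in\mathbb R^n$ be related to a fixed $n\times p$ design matrix $X$ by
\begin{equation}\label{model}
Y=X\beta+\sigma z,\qquad z\sim N_n(0,I),
\end{equation}
where $\beta$ and $\sigma$ are unknown and $p$ may be much larger than $n$. For this model, \citet{zhang} introduced the R2-D2 prior, a continuous shrinkage prior derived from a Beta distribution on $R^2$. Their main result on the posterior, Theorem 7, gives the contraction rate $\sqrt{q(\log p)/n}$ when $q$ of the true coefficients are nonzero.

Their proof has two layers. The first expands the prior tail probability, written as a Meijer G-function, into three alternating series. This serves to check the hypotheses of a general theorem of \citet{song}, which \citet{bai} also use for the normal-beta prime prior. The second layer is the proof of that general theorem. It constructs tests for the coefficients and the variance over all small submodels, bounds their errors of both kinds, and bounds the marginal likelihood from below on an event of high probability.

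Later work also relies on tests. \citet{jeong} treats unknown variance by a four-case local test and a covering argument, and \citet{aguilar} apply the testing method to another prior on $R^2$. Direct arguments are available in neighboring settings: \citet{castillo15} work with known variance and priors having exact zeros, and \citet[Section 4.3]{castillo24} works with a tempered posterior.

We give a direct proof for the ordinary R2-D2 posterior with unknown variance. It uses no tests, covering numbers or special-function expansions, and the only concentration inequality it needs is the Chernoff bound for a central chi-squared variable. The unknown variance is controlled by one triangle inequality.

Several ingredients are borrowed. Transferring very unlikely events from the prior predictive law to the true law goes back to \citet{schwartz} and \citet{barron}, and is developed as remote contiguity by \citet{kleijn}. The planting argument of \citet{achlioptas} is similar. A lower bound on the marginal likelihood that holds for all data appears, for known variance, in \citet{castillo15}. \citet{johnson} observed that a pivot keeps its distribution when evaluated at a posterior draw, and \citet{jalal} compare a posterior draw with a truth drawn from the prior. Counting the coordinates above a small threshold follows \citet{bhattacharya} and \citet{song}. Our contribution is to apply the transfer to the whole vector of standardized residuals, which makes the tests unnecessary.

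Section 2 explains the idea, and Section 3 describes the prior. Section 4 states the contraction theorems and the corrections to the original statement. Section 5 concludes. Appendix A contains the entire proof of contraction, and Appendix B proves two complements on which that proof does not depend.

\section{Motivation}

Write $\Pi$ for the prior and $f_{\beta,\sigma}$ for the density of $Y$ in (\ref{model}). Let $f^0=f_{\beta^0,\sigma^0}$ be the true density, and let $\bar f=\int f_{\beta,\sigma}\,d\Pi$ be the marginal likelihood. There are two natural laws for the triple $(Y,\beta,\sigma)$.
\begin{itemize}
\item Under $P$, draw $Y$ from $f^0$ and then $(\beta,\sigma)$ from the posterior.
\item Under $Q$, draw $(\beta,\sigma)$ from the prior and then $Y$ from $f_{\beta,\sigma}$.
\end{itemize}
Contraction is a statement about $P$, whereas $Q$ is easy to compute with. Both laws have the posterior as their conditional law given $Y$, so
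\begin{equation}\label{change}
\frac{dP}{dQ}=\frac{f^0(Y)}{\bar f(Y)}.
\end{equation}

Under $Q$, the vector $\beta$ is nearly sparse and the residual $z=(Y-X\beta)/\sigma$ is exactly standard normal. A uniform bound on (\ref{change}) shows that events of very small $Q$-probability also have small $P$-probability. Meanwhile $z^0=(Y-X\beta^0)/\sigma^0$ is standard normal under $P$, and
\begin{equation}\label{key}
X(\beta-\beta^0)=\sigma^0z^0-\sigma z.
\end{equation}
The left side lies almost in the span of $O(q)$ columns of $X$. The two noise vectors on the right have small projections on every such span. Hence the left side is small.

\section{The R2-D2 Prior}

Write $\beta=\sigma\theta$, where $\sigma^2\sim\text{Inverse-Gamma}(a_1,b_1)$ is independent of $\theta$. The prior in Theorem 7 of \citet{zhang} is
\begin{equation}\label{prior}
\theta_j\mid\lambda_j\sim\text{DE}\big((\lambda_j/2)^{1/2}\big),\qquad \lambda_j\sim\text{BP}(a_\pi,b),
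\end{equation}
independently for $j=1,\dots,p$. Here $\text{DE}(d)$ has density $e^{-|t|/d}/(2d)$, and $\text{BP}(a,b)$ has density $\lambda^{a-1}(1+\lambda)^{-a-b}/B(a,b)$. The numbers $a_1,b_1,b>0$ are fixed, while $a_\pi$ depends on $n$. We need two estimates for the marginal density $g$ of $\theta_j$, both uniform in $a_\pi$.

\begin{proposition}\label{p:marginal}
The density $g$ is even and nonincreasing in $|t|$. There are $c,C>0$, depending only on $b$, such that for $0<a_\pi\le1$,
\[
\Pi(|\theta_j|>t)\le Ca_\pi\log(e/t)\quad(0<t\le1),\qquad
g(t)\ge c\,a_\pi t^{-1-2b}\quad(t\ge1).
\]
\end{proposition}

\section{Properties of the R2-D2 Posterior}

\subsection{Contraction}

The quantities $p$, $X$ and $\beta^0$ may depend on $n$, and $\sigma^0>0$ is fixed. Let $S^0$ be the support of $\beta^0$ and $q=|S^0|\ge1$. The Euclidean norm is $\|\cdot\|$, and $\Pr_0$ and $\E_0$ refer to $Y\sim f^0$. The regularity conditions are those of \citet{zhang}:
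\begin{enumerate}[label=(B\arabic*)]
\item every entry of $X$ lies in $[-1,1]$;
\item $n=O(p)$;
\item $\|Xh\|^2\ge nd_0\|h\|^2$ whenever $h$ has at most $\bar p$ nonzero entries, where $d_0>0$ is fixed and $\bar p/q\to\infty$;
\item $\|\beta^0\|_\infty/\sigma^0\le E_n$, where $\log E_n=O(\log p)$;
\item $q\log p=o(n)$.
\end{enumerate}
Put
\[
L=\log(1/a_\pi),\qquad \delta=1/(np),\qquad N(\theta)=\#\{j:|\theta_j|>\delta\}.
\]
In the case of main interest, $L$ is of order $\log p$. The prior on $\theta$ enters the argument only through the next proposition.

\begin{proposition}\label{p:joint}
Assume (B2), (B4) and $a_\pi\le p^{-(1+u)}$ for a fixed $u>0$. There are constants $\kappa,K_0>0$ such that, for all large $n$,
\begin{enumerate}[label=(\roman*)]
\item $\Pi\{N(\theta)\ge m\}\le e^{-\kappa mL}$ for every integer $m\ge1$;
\item $\Pi(\|\theta-\theta^*\|_\infty\le\delta)\ge e^{-K_0qL}$ for every $\theta^*$ supported on $S^0$ with $\|\theta^*\|_\infty\le E_n$.
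\end{enumerate}
\end{proposition}

A normal density with a slightly inflated variance dominates every nearby normal density up to a constant. Together with part (ii), this bounds the ratio in (\ref{change}).

\begin{proposition}\label{p:dom}
Assume (B1) and the conditions of Proposition \ref{p:joint}. There is a constant $K>0$ such that, for all large $n$,
\[
f^0(y)\le e^{KqL}\bar f(y)\qquad\text{for every }y\in\mathbb R^n.
\]
\end{proposition}

We treat the three losses at once through
\[
\Delta(\beta)=\max\left\{\|\beta-\beta^0\|,\ \frac{\|\beta-\beta^0\|_1}{\sqrt q},\ \frac{\|X(\beta-\beta^0)\|}{\sqrt n}\right\}.
\]

\begin{theorem}\label{t:general}
Assume (B1)--(B4), $a_\pi\le p^{-(1+u)}$ for a fixed $u>0$, and $qL=o(n)$. For every $D>0$ there is a constant $C_D$ such that, under the prior (\ref{prior}) and for all large $n$,
\[
\E_0\,\Pi\big\{\Delta(\beta)\ge C_D\,\sigma^0\sqrt{qL/n}\ \big|\ Y\big\}\le e^{-DqL}.
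\]
\end{theorem}

Markov's inequality now gives Theorem 7 of \citet{zhang}, with arbitrary constants in the exponents. Its three inequalities correspond to the three terms of $\Delta$.

\begin{theorem}\label{t:main}
Assume (B1)--(B5). Let $\epsilon_n=M\sqrt{q(\log p)/n}$ with $M>0$ fixed, and let $k_n\asymp\sqrt{q(\log p)/n}\,/p$. Use the prior (\ref{prior}) with any $b>0$ and
\begin{equation}\label{range}
p^{-v}\le a_\pi\le\frac{\log(1-p^{-(1+u)})}{2\log k_n}
\end{equation}
for some fixed $u,v>0$. For all $c_2,c_3>0$ there is $c_1>0$ such that, for all large $n$,
\[
{\Pr}_0\Big[\Pi\{\Delta(\beta)\ge c_1\sigma^0\epsilon_n\mid Y\}\ge e^{-c_2n\epsilon_n^2}\Big]\le e^{-c_3n\epsilon_n^2}.
\]
\end{theorem}

\subsection{Range of the Hyperparameter}

Condition (\ref{range}) differs in two places from the statement in the arXiv version of \citet{zhang}. First, that statement has no lower bound on $a_\pi$. Its proof uses one implicitly when it takes $-\log g(E_n)=O(\log p)$, since the tail of $g$ carries a factor of order $a_\pi$. The analogous lower bound is explicit in \citet[Theorem 3.1]{song}. Second, the statement prints $p^{-1+u}$, although its proof uses $p^{-(1+u)}$. Neither correction can be avoided.

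\begin{proposition}\label{p:needed}
Under the prior (\ref{prior}), in each of the following cases there is a sequence $\beta^0$ with $q$ nonzero entries, satisfying (B4) with $E_n=1$, such that
\[
\E_0\,\Pi\big\{\|\beta-\beta^0\|\le R\sqrt{q(\log p)/n}\ \big|\ Y\big\}\to0\qquad\text{for every }R>0.
\]
\begin{enumerate}[label=(\roman*)]
\item $X$ and $q$ are arbitrary subject to (B1)--(B3) and (B5), and $L/\log p\to\infty$.
\item $p=n$ runs through the powers of two, $X$ is a Hadamard matrix, $q=1$, and $a_\pi=n^{-1+u/2}$ with $0<u<1$.
\end{enumerate}
\end{proposition}

If no $v$ gives the lower bound in (\ref{range}), then case (i) applies along a subsequence. That bound therefore excludes only sequences $a_\pi$ for which the theorem is false, whatever the design. Case (ii) satisfies (B1)--(B5), the lower bound, and the upper bound with the misprinted exponent.

\subsection{The Dirichlet Form of the Prior}

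\citet{zhang} arrive at (\ref{prior}) from a Dirichlet decomposition of the total variance, which they rewrite as
\begin{equation}\label{shared}
\lambda_j\mid\xi\sim\text{Ga}(a_\pi,\xi)\ \text{ independently},\qquad \xi\sim\text{Ga}(b,1),
\end{equation}
in the shape and rate parametrization. Each $\lambda_j$ is again $\text{BP}(a_\pi,b)$. However, the shared $\xi$ makes the coordinates dependent, and the theorem of \citet{song} assumes a product prior. The present argument covers this form as well.

\begin{proposition}\label{p:shared}
Propositions \ref{p:joint} and \ref{p:dom} and Theorems \ref{t:general} and \ref{t:main} remain true when the $\lambda_j$ follow (\ref{shared}).
\end{proposition}

\section{Discussion}

The proof applies unchanged to any prior on $\theta$ with the two properties in Proposition \ref{p:joint}, for some $L\ge\log p$ with $qL=o(n)$. The inverse-Gamma prior can be replaced by any fixed proper prior whose density is bounded below near $(\sigma^0)^2$. No tail condition on that prior is needed, because the length of the residual vector already bounds $\sigma$. We have not optimized the constants, and we do not obtain the exact minimax factor $\log(p/q)$.

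\appendix
\section{Appendix: Technical Details}

We write $a=a_\pi$. The letters $c,C$ denote positive constants that do not depend on $n$ and may change from line to line. Inequalities involving $n$ are asserted for all large $n$. By (B1), $\|Xh\|\le\sqrt n\,\|h\|_1$ for every $h\in\mathbb R^p$.

\begin{proof}[\textbf{Proof of Proposition \ref{p:marginal}}]
A mixture of centered Laplace densities is even and nonincreasing in $|t|$. Let $\rho(\lambda)=\lambda^a(1+\lambda)^{-a-b}/B(a,b)$, which is $\lambda$ times the mixing density. For $0<a\le1$, the factor $1/B(a,b)=a\,\Gamma(a+b)/\{\Gamma(a+1)\Gamma(b)\}$ lies between $ca$ and $Ca$. Hence
\begin{equation}\label{rho}
\rho(\lambda)\le Ca\min(1,\lambda^{-b})\quad(\lambda>0),\qquad
\rho(\lambda)\ge ca\lambda^{-b}\quad(\lambda\ge1).
\end{equation}
For $t>0$, the substitution $x=t\sqrt{2/\lambda}$ gives
\begin{equation}\label{g}
g(t)=\int_0^\infty\frac{e^{-t\sqrt{2/\lambda}}}{\sqrt{2\lambda}}\,\rho(\lambda)\,\frac{d\lambda}{\lambda}
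=\frac1t\int_0^\infty e^{-x}\rho(2t^2/x^2)\,dx.
\end{equation}
Thus $g(t)\le Ca\min(t^{-1},t^{-1-2b})$, which integrates to the first bound. The second follows by restricting (\ref{g}) to $x\le1$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:joint}}]
Put $\kappa=u/(2+2u)$ and $T=E_n+1$. The assumption on $a$ says that $pa\le e^{-2\kappa L}$. It also gives $\log p\le L$, so $L\to\infty$, and $\log n$, $\log(1/\delta)$ and $\log T$ are all $O(L)$. By Proposition \ref{p:marginal}, $\eta=\Pi(|\theta_j|>\delta)$ satisfies
\begin{equation}\label{eta}
p\eta\le CpaL\le e^{-\kappa L}.
\end{equation}
A union bound over sets of $m$ coordinates gives $\Pi\{N(\theta)\ge m\}\le(p\eta)^m$, which proves (i). The probability in (ii) is at least $(1-p\eta)\{2\delta g(T)\}^q$, and $2\delta g(T)\ge c\,\delta aT^{-1-2b}\ge e^{-CL}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:dom}}]
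Let $U$ be the set of parameters with
\[
1+1/n\le(\sigma/\sigma^0)^2\le1+2/n,\qquad \|\theta-\beta^0/\sigma\|_\infty\le\delta.
\]
Conditioning on $\sigma$ and using Proposition \ref{p:joint}(ii) gives $\Pi(U)\ge(c/n)e^{-K_0qL}$. On $U$ we have $\|X(\beta-\beta^0)\|\le\sqrt n\,p\sigma\delta=\sigma/\sqrt n$. The inequality $\|x+x'\|^2\le(1+1/n)\|x\|^2+(1+n)\|x'\|^2$ therefore yields, for every $y$,
\[
\frac{\|y-X\beta\|^2}{\sigma^2}\le\frac{\|y-X\beta^0\|^2}{(\sigma^0)^2}+2.
\]
Also $(\sigma/\sigma^0)^n\le e$ on $U$. So $f_{\beta,\sigma}\ge e^{-2}f^0$ on $U$, and $\bar f\ge e^{-2}\Pi(U)f^0$. The claim follows because $\log n=O(L)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:general}}]
Set
\[
w=(K+D+1)qL,\qquad m=\lceil w/(\kappa L)\rceil,\qquad s=q+m,\qquad r=2\sqrt{w+s\log(2p)}.
\]
Then $s=O(q)$ and $r^2=O(qL)=o(n)$. In particular $s\le\bar p$, $w\le n/4$ and $1\le r\le\sqrt n/22$.

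\emph{Step 1: typical noise.} Let $H_S$ be the orthogonal projection onto the span of the columns of $X$ indexed by $S$. Call $x\in\mathbb R^n$ \emph{typical} if
\[
\sqrt n/2\le\|x\|\le2\sqrt n\qquad\text{and}\qquad\|H_Sx\|\le r\ \text{ whenever }1\le|S|\le s.
\]
Let $x$ be standard normal. The chi-squared Chernoff bound $(te^{1-t})^{n/2}$, at $t=1/4$ and $t=4$, shows that the first condition fails with probability at most $2e^{-n/4}$. There are at most $p^s$ sets $S$, and each has $\E\exp(\|H_Sx\|^2/4)\le2^{s/2}$. So $x$ is atypical with probability at most
\[
2e^{-n/4}+(2p)^se^{-r^2/4}\le3e^{-w}.
\]

\emph{Step 2: change of measure.} Take $P$, $Q$, $z$ and $z^0$ from Section 2. Under $Q$, the vector $z$ is standard normal and $\theta$ follows the prior. By Step 1 and Proposition \ref{p:joint}(i),
\[
Q\{z\text{ is atypical or }N(\theta)\ge m\}\le4e^{-w}.
\]
By (\ref{change}) and Proposition \ref{p:dom}, $P\le e^{KqL}Q$. Moreover, $z^0$ is standard normal under $P$. Hence, outside an event of $P$-probability at most $(4e^{KqL}+3)e^{-w}\le e^{-DqL}$, both $z$ and $z^0$ are typical and $N(\theta)<m$. It remains to bound $\Delta(\beta)$ when these three properties hold.

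\emph{Step 3: projection.} Let $S=S^0\cup\{j:|\theta_j|>\delta\}$, so that $|S|\le s$. Split $h=\beta-\beta^0$ into its parts $h_S$ and $h_{S^c}$ supported on and off $S$. Then $\|h_{S^c}\|_1\le p\sigma\delta=\sigma/n$, and so $\|Xh_{S^c}\|\le\sigma r$. By (\ref{key}),
\[
Xh=H_S(\sigma^0z^0-\sigma z)+(I-H_S)Xh_{S^c},
\qquad\text{whence}\qquad
\|Xh\|\le(\sigma^0+2\sigma)r.
\]
Using (\ref{key}) once more,
\[
\sigma\sqrt n/2\le\|\sigma z\|\le\|\sigma^0z^0\|+\|Xh\|\le2\sigma^0\sqrt n+(\sigma^0+2\sigma)r.
\]
Since $r\le\sqrt n/22$, this gives $\sigma\le5\sigma^0$. Therefore $\|Xh\|\le11\sigma^0r$, and by (B3),
\[
\sqrt{nd_0}\,\|h_S\|\le\|Xh\|+\|Xh_{S^c}\|\le16\sigma^0r.
\]
Finally, $\|h\|\le\|h_S\|+5\sigma^0/n$ and $\|h\|_1\le\sqrt s\,\|h_S\|+5\sigma^0/n$. As $s=O(q)$ and $r^2=O(qL)$, we conclude that $\Delta(\beta)<C_D\sigma^0\sqrt{qL/n}$ for a suitable constant $C_D$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{t:main}}]
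We have $k_n\to0$, and $-\log(1-x)\le2x$ for $0\le x\le1/2$. So (\ref{range}) gives $a\le p^{-(1+u)}$ and $\log p\le L\le v\log p$, and (B5) gives $qL=o(n)$. Apply Theorem \ref{t:general} with $D=(c_2+c_3)M^2$, and put $c_1=C_D\sqrt v/M$. Then
\[
\E_0\,\Pi\{\Delta(\beta)\ge c_1\sigma^0\epsilon_n\mid Y\}\le e^{-(c_2+c_3)n\epsilon_n^2},
\]
and Markov's inequality completes the proof.
\end{proof}

\section{Appendix: The Hyperparameter Range and the Dirichlet Form}

\begin{proof}[\textbf{Proof of Proposition \ref{p:needed}}]
(i) Here $a\le p^{-2}$, so Proposition \ref{p:joint} and (\ref{eta}) apply. Put $\ell=\min\{n,\sqrt{L\log p}\}$ and $t=\sqrt{\ell/n}$. Then $\log p=o(\ell)$, $\ell=o(L)$ and $n^{-1/2}\le t\le1$. Let $\beta^0$ have $q$ entries equal to $\pm\sigma^0t$ and the rest zero. By averaging over the signs, we can choose them so that $\mu=X\beta^0/\sigma^0$ has $\|\mu\|^2\le q\ell$. Since $\|\beta^0\|=\sigma^0\sqrt{q\ell/n}$, it suffices to show that $\E_0\Pi(A\mid Y)\to0$ for
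\[
A=\{\|\beta-\beta^0\|\le\|\beta^0\|/4\}.
\]

On $A$, at least $q/2$ of the indices $j\in S^0$ have $|\beta_j|>\sigma^0t/2$. Thus either $\sigma>\sigma^0e^{qL}$, or these indices have $|\theta_j|>te^{-qL}/2$. The inverse-Gamma tail, Proposition \ref{p:marginal} and the bound $CaqL\le CpaL\le e^{-\kappa L}$ give
\[
\Pi(A)\le Ce^{-2a_1qL}+2^q(CaqL)^{q/2}\le e^{-cqL}.
\]
By Proposition \ref{p:joint}(i), $\Pi(\|\theta\|_\infty\le\delta)\ge1/2$. The proof of Proposition \ref{p:dom}, with the zero vector in place of $\beta^0$, then gives $\bar f\ge(c/n)f_{0,\sigma^0}$. By Chebyshev's inequality,
\[
\log(f^0/f_{0,\sigma^0})(Y)=\mu^Tz^0+\|\mu\|^2/2\le q\ell
\]
except with $\Pr_0$-probability at most $4/(q\ell)$. Since $\int\Pi(A\mid y)\bar f(y)\,dy=\Pi(A)$, we obtain
\[
\E_0\,\Pi(A\mid Y)\le4/(q\ell)+Cn\,e^{q\ell-cqL}\to0.
\]

(ii) Take $\beta^0=(\sigma^0,0,\dots,0)^T$ and $h=\beta-\beta^0$. Proposition \ref{p:marginal} gives $\eta=\Pi(|\theta_j|>\delta)\le Ca\log n\to0$. So the set $U$ in the proof of Proposition \ref{p:dom} has
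\[
\Pi(U)\ge(c/n)(1-\eta)^n\,2\delta g(2)=e^{-o(n)},
\]
and $P\le e^{o(n)}Q$. By the Chernoff bound, $\|z\|\le2\sqrt n$ and $\|z^0\|\ge\sqrt n/2$ with $P$-probability tending to one. Since $X^TX=nI$, identity (\ref{key}) then gives
\begin{equation}\label{lower}
\sigma^0/2\le\|h\|+2\sigma.
\end{equation}

Given $(Y,\sigma)$, the $\theta_j$ are independent. The density of $|\theta_j|$ is proportional to $g(t)e^{-nt^2/2}\cosh(\gamma_jt)$ on $t>0$, where $\gamma_j=(X^TY)_j/\sigma$. The last factor is nondecreasing, so removing it and renormalizing can only decrease an upper tail probability. Hence
\[
\Pi(|\theta_j|\ge n^{-1/2}\mid Y,\sigma)\ge e^{-2}\,\Pi(1\le\sqrt n\,|\theta_j|\le2)\ge c\,\Pi(1\le n\lambda_j\le2)\ge ca,
\]
where the last step uses $n^{-a}\to1$. As $na\to\infty$, Chebyshev's inequality shows that, with $P$-probability tending to one, at least $cna$ indices $j\ge2$ have $|\theta_j|\ge n^{-1/2}$. Then $\|h\|\ge c\sigma\sqrt a$. Combining this with (\ref{lower}) gives $\|h\|\ge c\sqrt a=cn^{u/4-1/2}$, which eventually exceeds $R\sqrt{(\log n)/n}$.
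\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{p:shared}}]
It suffices to prove Proposition \ref{p:joint}, since the other results use the prior on $\theta$ only through it. Write $\theta=\xi^{-1/2}\tilde\theta$. The $\tilde\theta_j$ are independent of one another and of $\xi$, and their density $\tilde g$ is given by (\ref{g}) with $\rho(\lambda)=\lambda^ae^{-\lambda}/\Gamma(a)$. This $\rho$ satisfies the upper bound in (\ref{rho}) and is at least $ca$ on $[2,8]$. So $\tilde\theta_j$ obeys the first bound of Proposition \ref{p:marginal}, and $\tilde g\ge\tilde g(1)\ge ca$ on $[-1,1]$.

For (i), we have $\Pi(\xi<e^{-mL})\le Ce^{-bmL}$. If $\xi\ge e^{-mL}$, then $|\theta_j|>\delta$ forces $|\tilde\theta_j|>\delta e^{-mL/2}$, an event of probability at most $CamL$. Using $\binom pm\le(ep/m)^m$ and the last inequality of (\ref{eta}),
\[
\Pi\{N(\theta)\ge m\}\le Ce^{-bmL}+(CpaL)^m\le Ce^{-bmL}+e^{-\kappa mL}.
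\]
The constants do not depend on $m$, so (i) holds with a smaller $\kappa$.

For (ii), let $T=E_n+1$. The event $1/(2T)\le\xi^{1/2}\le1/T$ has probability at least $cT^{-2b}\ge e^{-CL}$. Given such a $\xi$, it is enough that $\|\tilde\theta-\xi^{1/2}\theta^*\|_\infty\le\delta/(2T)$. This box lies in $[-1,1]^p$ and has probability at least $(1-CpaL)(ca\delta/T)^q\ge e^{-CqL}$.
\end{proof}

\end{document}
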